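\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\cv}{\mathcal{V}}
\DeclareMathOperator*{\ave}{ave}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Near-optimal sample allocation for the balance heuristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The balance heuristic combines samples from $J$ proposal distributions,
and its user must decide how many to take from each. \citet{ho} showed
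that this is a convex problem when the proposals are picked at random.
We ask how well it can be solved when the counts are deterministic.
Take a nonnegative integrand with integral one, and suppose that some
multiple importance sampler with nonnegative weights has variance $b/n$.
We use convex optimization to find counts that bring the variance of the
balance heuristic down to $(b+\sqrt b+b/(4+8\sqrt b))/n$, whatever $J$
may be. It is NP-hard to guarantee any value below $(b+\sqrt b)/n$, even
when the balance heuristic itself can reach $b/n$. These bounds differ by
less than $4.3\%$ for every $b$, and their ratio tends to one as $b\to0$.
In that limit, the worst case for the optimal mixture weights is twice as
large. We also halve the additive term in the regret bound of Veach and
Guibas, and show that the new constant is the best possible.
\end{abstract}

\section{Introduction}

Many integrands have several features that call for importance sampling,
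and no single proposal distribution suits them all. We then draw
$n_j=n\alpha_j$ points from each of several densities $q_1,\dots,q_J$.
The usual way to combine them is the balance heuristic of \citet{vg},
which weights every point as if it came from the mixture
$\sum_j\alpha_jq_j$. The estimate is unbiased, its weights are positive,
and it has no coefficients to fit. The only thing left to choose is the
allocation $\alpha$.

\citet{ho} show that the variance of independent sampling from the
mixture is convex in $\alpha$. In their two examples, optimizing $\alpha$
gains a factor of roughly twenty, after which control variates add little.
They also advise stratifying the sample. Stratified mixture sampling
without control variates is the balance heuristic, so one would like
to minimize the stratified variance itself. Their convexity theorems do
not cover that variance. It is not convex, and work in rendering has
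relied on heuristic allocations, searches and proxy criteria
\citep{shs18,grit,mars}.

In this paper we ask how good an allocation for the balance heuristic can
be found efficiently. The answer is a square root law. Measure variance
per observation, relative to the square of the integral, and let $b$ be
the best value possible. For small $b$, convex optimization can guarantee
$(1+o(1))\sqrt b$, and no polynomial time method can guarantee a smaller
multiple of $\sqrt b$ unless $\mathrm P=\mathrm{NP}$. The optimal mixture
weights guarantee $(2+o(1))\sqrt b$ and no better. Our upper and lower
bounds stay within $4.3\%$ of each other for all $b$. To our knowledge,
neither a hardness result nor a guarantee of this kind, free of $J$, has
been given before.

The upper bound comes from a simple rule. Split the integrand into
nonnegative pieces, one for each proposal. If importance sampling of piece
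$j$ from $q_j$ has mean $\mu_j$ and standard deviation $s_j$, then take
\[
\alpha_j\propto\max(\mu_j,2s_j).
\]
Now discard the split and use the balance heuristic.

Section~\ref{sec:mis} sets out the estimators and shows how stratification
destroys convexity. Section~\ref{sec:regret} has the regret bounds, first
for a fixed allocation, where we find the sharp form of the theorem of
\citet{vg}, and then for optimized allocations.
Section~\ref{sec:choose} gives a jointly convex criterion that attains our
bound, followed by the hardness results. Section~\ref{sec:examples} works
through two extremal examples. Section~\ref{sec:discussion} discusses
related work and what remains open. The proofs are in
Section~\ref{sec:proofs}.

\section{Multiple importance sampling and stratification}\label{sec:mis}

We want $\mu=\int f(\bsx)p(\bsx)\rd\bsx$, where $p$ is a probability
density. We write $g=fp$, and assume throughout that $g\ge0$ and
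$0<\mu<\infty$. Densities may be taken with respect to any $\sigma$-finite
measure, including counting measure. At each point with $g>0$, at least one
of the proposal densities $q_1,\dots,q_J$ must be positive. Means and
variances under $q_j$ are $\e_j$ and $\var_j$. For any $\gamma\in\real^J$ we
put $q_\gamma=\sum_j\gamma_jq_j$. The simplex of allocations is $S$, and
$S^0$ is the part of it where all $\alpha_j>0$. We treat $\alpha$ as
continuous, ignoring the rounding of $n\alpha_j$. Finally, $y_+=\max(y,0)$.

\begin{definition}\label{def:partition}
A \emph{partition of unity} $\omega$ is a list of functions
$\omega_1,\dots,\omega_J\ge0$ that sum to one wherever $g>0$, with
$\omega_j=0$ wherever $q_j=0$. We write
\[
Y_j=\frac{\omega_jg}{q_j},\qquad \mu_j=\e_j(Y_j),\qquad
s_j^2=\var_j(Y_j),\qquad s(\omega)=\sum_{j=1}^Js_j.
\]
\end{definition}

The $\mu_j$ are nonnegative and sum to $\mu$. Multiple importance sampling
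averages $Y_j$ over $n\alpha_j$ independent draws from $q_j$, and adds up
the $J$ averages. Its variance is $V(\alpha,\omega)/n$, where
\[
V(\alpha,\omega)=\sum_j s_j^2/\alpha_j.
\]
A component with $\alpha_j=0$ must have $\omega_j=0$, and is left out of
such sums. By Cauchy--Schwarz the infimum of $V$ over $\alpha$ is
$s(\omega)^2$. The best that any allocation and partition can do is therefore
\[
V_*=\inf_\omega s(\omega)^2,
\]
which we assume to be finite.

Call $\alpha\in S$ valid if $q_\alpha>0$ almost everywhere on $\{g>0\}$. For
valid $\alpha$, the balance heuristic takes $\omega_j=\alpha_jq_j/q_\alpha$.
Its variance is $B(\alpha)/n$, and that of independent sampling from
$q_\alpha$ is $\sigma^2_\alpha/n$, where
\[
B(\alpha)=\sum_j\alpha_j\var_j\Bigl(\frac g{q_\alpha}\Bigr)
\quad\text{and}\quad
\sigma^2_\alpha=\int\frac{g^2}{q_\alpha}\rd\bsx-\mu^2.
\]
We set both to $\infty$ for invalid $\alpha$. Our target is
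$B_*=\inf_{\alpha\in S}B(\alpha)$, and for every $\alpha$,
\[
V_*\le B_*\le B(\alpha)\le\sigma^2_\alpha.
\]
It is often easier to leave the allocation unnormalized. If
$\alpha=\gamma/G$ with $G=\sum_j\gamma_j$, then
\begin{equation}\label{eq:GW}
B(\alpha)=GW,\quad\text{where}\quad
W=\sum_j\gamma_j\var_j(w)\quad\text{and}\quad w=g/q_\gamma.
\end{equation}

While $\sigma^2_\alpha$ is convex \citep[Theorem 3]{ho}, $B$ can be far from
convex. On a two point space let $g=q_1=(1-\epsilon,\epsilon)$ and
$q_2=(0,1)$. Then
\begin{equation}\label{eq:fixedcharge}
B(1-\lambda,\lambda)=\frac{\epsilon(1-\epsilon)}{1-\lambda}
\Bigl(\frac{\lambda}{\lambda+(1-\lambda)\epsilon}\Bigr)^2.
\end{equation}
This is zero at $\lambda=0$, but $B/\epsilon\to1/(1-\lambda)$ as
$\epsilon\to0$ for each $\lambda\in(0,1)$. By overlapping with $q_1$, the
second proposal incurs what amounts to a fixed charge for being used at all.

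\section{Regret bounds}\label{sec:regret}

Here we compare the balance heuristic to arbitrary partitions of unity.
We first make both methods use the same allocation, and then let each
have its own.

\subsection{A fixed allocation}

\citet{vg} prove that for $\alpha\in S^0$ and every partition of unity,
\begin{equation}\label{eq:veach}
B(\alpha)\le V(\alpha,\omega)+\Bigl(\frac1{\min_j\alpha_j}-1\Bigr)\mu^2.
\end{equation}
See also \citet[Theorem 9.2]{veach}. The right side is in fact a bound on
$\sigma^2_\alpha$, so it gives the balance heuristic no credit for being
stratified. That credit is worth exactly half of the additive term.

\begin{theorem}\label{thm:fixed}
Let $\alpha\in S^0$ and let $\omega$ be a partition of unity. Put
$V=V(\alpha,\omega)$ and $D=\sum_j\mu_j^2/\alpha_j-\mu^2$. Then
\[
B(\alpha)\le\frac14\bigl(\sqrt V+\sqrt{V+D}\bigr)^2
\le V+\frac12\Bigl(\frac1{\min_j\alpha_j}-1\Bigr)\mu^2.
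\]
The constant $1/2$ cannot be reduced for any $J\ge2$ and $\alpha\in S^0$.
\end{theorem}
\begin{proof}
See Section~\ref{pf:fixed}, and Section~\ref{ex:fixed} for the last claim.
\end{proof}

For equal allocation, Theorem~\ref{thm:fixed} gives
$B(\alpha)\le JV_*+(J-1)\mu^2/2$. To remove the dependence on $J$ we have
to adapt $\alpha$ to the problem.

\subsection{The optimal mixture weights}

The obvious approach is to minimize $\sigma^2_\alpha$ and stratify afterwards.
The next theorem finds its worst case.

\begin{theorem}\label{thm:mixture}
If $\alpha_*$ minimizes $\sigma^2_\alpha$ over $S$, then
\[
B(\alpha_*)\le\sigma^2_{\alpha_*}\le V_*+2\mu\sqrt{V_*}.
\]
For any $b,\eta>0$ there is a problem with $J=3$ and $B_*\le b\mu^2$ in which
$\alpha_*$ is unique and $B(\alpha_*)\ge(b+2\sqrt b-\eta)\mu^2$.
\end{theorem}
\begin{proof}
See Section~\ref{pf:mixture}, and Section~\ref{ex:spike} for the last claim.
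\end{proof}

When $V_*\gg\mu^2$ the second term hardly matters. It dominates in the high
accuracy problems where $V_*\ll\mu^2$.

\subsection{An allocation made for stratified sampling}

We can remove about half of that second term. For $t\ge0$ define the
increasing function
\begin{equation}\label{eq:Phi}
\Phi(t)=t^2+\mu t+\frac{\mu t^2}{4\mu+8t}.
\end{equation}

\begin{theorem}\label{thm:rule}
Let $\omega$ be a partition of unity, choose finite numbers $t_j\ge s_j$, and
put $t=\sum_jt_j$. Then the allocation $\alpha_j\propto\max(\mu_j,2t_j)$ has
\[
B(\alpha)\le\Phi(t).
\]
In particular, $B_*\le\Phi(\sqrt{V_*})$. For any $b,\eta>0$ there is a
problem with $J=2$, $V_*\le b\mu^2$ and $B_*\ge(b+\sqrt b-\eta)\mu^2$.
\end{theorem}
\begin{proof}
See Section~\ref{pf:rule}, and Section~\ref{pf:gadget} for the last claim.
\end{proof}

The final term of $\Phi$ is always relatively small. For $t>0$,
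\begin{equation}\label{eq:ratio}
\frac{\Phi(t)}{t^2+\mu t}=1+\frac1{4(3+\mu/t+2t/\mu)}
\le1+\frac1{12+8\sqrt2}<1.043,
\end{equation}
and this ratio tends to one as $t/\mu\to0$ or $t/\mu\to\infty$.

\section{Choosing the allocation}\label{sec:choose}

\subsection{A convex criterion}

Theorem~\ref{thm:rule} needs a good partition of unity, which is a list of
functions. We can replace the search for one by a search over $2J+1$ numbers.
For $0<\theta<1$, $\gamma\in(0,\infty)^J$ and $\beta\in\real^J$, let
\begin{equation}\label{eq:F}
\begin{split}
F_\theta(\gamma,\beta)={}&
\int\frac{\bigl(g-[(1-\theta)q_\gamma+q_\beta]/2\bigr)_+^2}{q_\gamma}\rd\bsx\\
&+(1-\theta)\int(q_\beta-g)_+\rd\bsx
+\sum_{j=1}^J\frac{(\gamma_j-\beta_j)^2}{4\gamma_j},
\end{split}
\end{equation}
with integrals taken over $\{q_\gamma>0\}$, and let
\[
Q_\theta(\gamma,\beta)
=\frac{\bigl(\theta\mu+F_\theta(\gamma,\beta)\bigr)^2}{4\theta(1-\theta)}.
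\]

\begin{theorem}\label{thm:convex}
For each $\theta$, the function $F_\theta$ is jointly convex in $\gamma$ and
$\beta$. The allocation $\alpha\propto\gamma$ satisfies
$B(\alpha)\le Q_\theta(\gamma,\beta)$ for all $\theta$ and $\beta$, and
\[
\inf_{\theta,\gamma,\beta}Q_\theta(\gamma,\beta)\le\Phi\bigl(\sqrt{V_*}\bigr).
\]
\end{theorem}
\begin{proof}
See Section~\ref{pf:rule}.
\end{proof}

We therefore minimize $F_\theta$ inside a one dimensional search over
$\theta$, and normalize the resulting $\gamma$. The first term
of~\eqref{eq:F} has the quadratic-over-linear form that \citet{ho} use for
control variates. Here $\beta$ only serves to bound the variance, and it does
not enter the estimate of $\mu$. Given a pilot sample from $q_{\alpha'}$ with
$\alpha'\in S^0$, importance sampling estimates of the two integrals yield an
unbiased estimate of $F_\theta$ that is still jointly convex.

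To discuss running time, we call a problem \emph{finite} if the sample space
is a finite set and $g,q_1,\dots,q_J$ are given as tables of rational numbers.

\begin{corollary}\label{cor:poly}
For a finite problem and $0<\eta<1$, an allocation with
$B(\alpha)\le\Phi(\sqrt{V_*}+\eta\mu)$ can be found in time polynomial in the
input length and $\log(1/\eta)$.
\end{corollary}
\begin{proof}
The partitions of unity form a product of simplices, one for each point with
$g>0$. Each $s_j$ is a seminorm of $\omega_j$, so $s(\omega)$ is convex. The
ellipsoid method \citep{gls} finds a rational $\omega$ with
$s(\omega)\le\sqrt{V_*}+\eta\mu/2$ in the stated time. Round each $s_j$ up by
at most $\eta\mu/(2J)$ to a rational $t_j$, and apply Theorem~\ref{thm:rule}.
\end{proof}

\subsection{Computational limits}

The last part of Theorem~\ref{thm:rule} shows that the square root is needed
in a comparison to $V_*$. That leaves open whether some other method could get
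close to $B_*$. Our next result shows that the same curve $b+\sqrt b$ is a
computational barrier.

\begin{theorem}\label{thm:hard}
Fix $b>0$ and $0<\eta<\sqrt b$. It is NP-hard to distinguish finite problems
with
\[
B_*\le b\mu^2\qquad\text{from those with}\qquad
B_*\ge(b+\sqrt b-\eta)\mu^2.
\]
\end{theorem}
\begin{proof}
See Section~\ref{pf:hard}.
\end{proof}

In a finite problem we can evaluate $B(\alpha)$ exactly at any rational
$\alpha$. Unless $\mathrm P=\mathrm{NP}$, then, no polynomial time algorithm
returns $B(\alpha)<(b+\sqrt b-\eta)\mu^2$ on all problems with
$B_*\le b\mu^2$. On those same problems, Corollary~\ref{cor:poly} attains
$\Phi(\mu\sqrt b)$ up to any tolerance. By~\eqref{eq:ratio}, this guarantee is
within $4.3\%$ of the best possible one for every $b$, and is asymptotically
optimal as $b\to0$.

With optimal control variates formed from the $q_j$, equal allocation loses at
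most a factor of $J$, because the uniform mixture is at least $q_\alpha/J$ for
every $\alpha$. For the balance heuristic there is no comparable
multiplicative guarantee, even for an allocation computed from the problem.

\begin{theorem}\label{thm:nofactor}
For every fixed integer $k\ge1$, it is NP-hard to approximate $B_*$ in finite
problems to within a factor of $2^{J^k}$.
\end{theorem}
\begin{proof}
See Section~\ref{pf:nofactor}.
\end{proof}

Offering a defensive component does not remove these difficulties. Given $g$
and the $q_j$, take $p=J^{-1}\sum_jq_j$ and $f=g/p$, and add $p$ to the list of
proposals. Any weight on $p$ can be shared equally among the $q_j$. That leaves
the mixture unchanged and cannot increase $B$, so $B_*$ is the same as before.

\section{Examples}\label{sec:examples}

The two examples here prove the sharpness claims in Theorems~\ref{thm:fixed}
and~\ref{thm:mixture}. In each, the integrand has a part that is easy to
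sample and a spike that the proposals rarely hit.

\subsection{A spike under a fixed allocation}\label{ex:fixed}

Let $\alpha\in S^0$ have smallest entry $\alpha_1$. On two points take
$g=(1/2,1/2)$, $q_1=(1-\epsilon,\epsilon)$, and $q_j=(1,0)$ for $j\ge2$. Then
$\mu=1$. For the partition with $\omega_1=1$ everywhere,
\[
V=\frac{\epsilon(1-\epsilon)}{4\alpha_1}
\Bigl(\frac1\epsilon-\frac1{1-\epsilon}\Bigr)^2,
\quad\text{while}\quad
B(\alpha)=\frac{\epsilon(1-\epsilon)}{4\alpha_1}
\Bigl(\frac1\epsilon-\frac{\alpha_1}{1-\alpha_1\epsilon}\Bigr)^2.
\]
As $\epsilon\to0$ we get $B(\alpha)-V\to(1/\alpha_1-1)/2$, which is the additive
term in Theorem~\ref{thm:fixed}.

\subsection{A premixed proposal}\label{ex:spike}

Let $s=\sqrt b$, $0<\epsilon<1$ and $1+s\epsilon^2<c<1+s$. On three points take
$g=(1,s\epsilon,0)$ and
\[
q_1=(1,0,0),\quad q_2=(0,\epsilon^2,1-\epsilon^2),\quad
q_3=\frac1c\bigl(1,\,s\epsilon^2,\,c-1-s\epsilon^2\bigr).
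\]
Then $\mu=1+s\epsilon$. For $0<\lambda<1$ we have
$B(\lambda,1-\lambda,0)\le s^2/(1-\lambda)$, and so $B_*\le s^2\le b\mu^2$.

At $\alpha=(0,0,1)$ the ratio $w=g/q_\alpha$ is $(c,c/\epsilon,0)$. The partial
derivatives of $\int g^2/q_\alpha\rd\bsx$ there are $-\e_j(w^2)$, and
\[
\e_1(w^2)=\e_2(w^2)=c^2<c(1+s)=\e_3(w^2).
\]
By convexity, $\alpha_*=(0,0,1)$ is the unique minimizer of $\sigma^2_\alpha$.
It leaves nothing to stratify, and $B(\alpha_*)=c(1+s)-\mu^2$. Letting
$\epsilon\to0$ and $c\to1+s$ gives $B(\alpha_*)/\mu^2\to b+2\sqrt b$.

If we instead give the first point to $q_1$ and the second to $q_2$, then
Theorem~\ref{thm:rule} with $(t_1,t_2,t_3)=(0,s,0)$ selects
$\alpha\propto(1,2s,0)$. This allocation has $B(\alpha)\le b+\sqrt b/2$.

\subsection{Summary}

Table~\ref{tab:bounds} compares the worst cases. The mixture criterion is
adequate when the attainable variance is large. For small variances the new
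criterion gains a factor approaching two, and almost nothing more can be
guaranteed in polynomial time unless $\mathrm P=\mathrm{NP}$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & $b=10^{-4}$ & $b=10^{-2}$ & $b=1$ & $b=100$\\
\midrule
Optimal mixture weights & 0.02010 & 0.2100 & 3.000 & 120.0\\
Theorems~\ref{thm:rule} and~\ref{thm:convex} & 0.01012 & 0.1121 & 2.083 & 111.2\\
NP-hard below & 0.01010 & 0.1100 & 2.000 & 110.0\\
\bottomrule
\end{tabular}
\caption{Guarantees on $B(\alpha)/\mu^2$ for problems with $B_*\le b\mu^2$.}
\label{tab:bounds}
\end{table}

\section{Discussion}\label{sec:discussion}

The optimal variance of the balance heuristic lies between the values of two
convex problems, $V_*$ and $\inf_\alpha\sigma^2_\alpha$. It is hard to compute
because one vector sets both the sample sizes and the partition of unity. As
in~\eqref{eq:fixedcharge}, this attaches a fixed charge to overlaps between
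proposals, and deciding which overlaps to pay for is a combinatorial problem.

Sample allocation has been studied since \citet[Theorem 9.5]{veach}, whose
bound for equal counts grows linearly in $J$. \citet{shs16,shs18} give
estimators that provably improve on the balance heuristic with equal counts,
as well as heuristic allocations. \citet{se} derive a stationarity condition
for $B$, and upper bounds on it in terms of the single proposal variances. They
also separate the sample sizes from the coefficients in the weights. Their
estimators have nonnegative partitions of unity, so they are among those that
define $V_*$. \citet{grit} search a list of candidate sample counts.
\citet{mars} point out that the efficiency of the balance heuristic need not be
convex in the counts. They optimize a proxy that ignores the dependence of the
weights on the counts, and they assess its error numerically.

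Nonnegativity of the $\omega_j$ matters. \citet{kond} observe
that~\eqref{eq:veach} depends on it, and that optimal signed weights are
equivalent to the control variates of \citet{oz}. With those control variates
at their optimal coefficients, stratification makes no further difference
\citep{tan}. The hardness found here therefore does not affect the joint
optimization in \citet{ho}. Nor does Theorem~\ref{thm:rule} extend to a
comparison with control variates. For $g=(1,0)$, $q_1=(1/2,1/2)$ and
$q_2=(0,1)$ they give variance zero, while $B_*=1$.

Several questions remain. We have not found the exact computational threshold
at a fixed $b$, only placed it within the factor~\eqref{eq:ratio}. We have
assumed a nonnegative integrand and equal sampling costs. Our guarantees are
for the exact criterion~\eqref{eq:F}, and we have not studied how large a pilot
sample is needed to estimate it.

\begin{thebibliography}{99}

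\bibitem[Arora et~al.(1998)]{almss}
Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. (1998).
Proof verification and the hardness of approximation problems.
\emph{Journal of the ACM}, 45(3):501--555.

\bibitem[Feige(1998)]{feige}
Feige, U. (1998). A threshold of $\ln n$ for approximating set cover.
\emph{Journal of the ACM}, 45(4):634--652.

\bibitem[Grittmann et~al.(2022)]{grit}
Grittmann, P., Yazici, \"O., Georgiev, I., and Slusallek, P. (2022).
Efficiency-aware multiple importance sampling for bidirectional rendering
algorithms. \emph{ACM Transactions on Graphics}, 41(4).

\bibitem[Gr\"otschel et~al.(1988)]{gls}
Gr\"otschel, M., Lov\'asz, L., and Schrijver, A. (1988).
\emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

\bibitem[He and Owen(2014)]{ho}
He, H.~Y. and Owen, A.~B. (2014). Optimal mixture weights in multiple
importance sampling. arXiv:1411.3954.

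\bibitem[Kondapaneni et~al.(2019)]{kond}
Kondapaneni, I., V\'evoda, P., Grittmann, P., Sk\v{r}ivan, T., Slusallek, P.,
and K\v{r}iv\'anek, J. (2019). Optimal multiple importance sampling.
\emph{ACM Transactions on Graphics}, 38(4).

\bibitem[Meyer et~al.(2024)]{mars}
Meyer, J., Rath, A., Yazici, \"O., and Slusallek, P. (2024).
MARS: Multi-sample allocation through Russian roulette and splitting.
In \emph{SIGGRAPH Asia 2024 Conference Papers}. arXiv:2410.20429.

\bibitem[Owen and Zhou(2000)]{oz}
Owen, A.~B. and Zhou, Y. (2000). Safe and effective importance sampling.
\emph{Journal of the American Statistical Association}, 95(449):135--143.

\bibitem[Raz(1998)]{raz}
Raz, R. (1998). A parallel repetition theorem.
\emph{SIAM Journal on Computing}, 27(3):763--803.

\bibitem[Sbert and Elvira(2019)]{se}
Sbert, M. and Elvira, V. (2019). Generalizing the balance heuristic estimator
in multiple importance sampling. arXiv:1903.11908.

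\bibitem[Sbert et~al.(2016)]{shs16}
Sbert, M., Havran, V., and Szirmay-Kalos, L. (2016). Variance analysis of
multi-sample and one-sample multiple importance sampling.
\emph{Computer Graphics Forum}, 35(7):451--460.

\bibitem[Sbert et~al.(2018)]{shs18}
Sbert, M., Havran, V., and Szirmay-Kalos, L. (2018). Multiple importance
sampling revisited: breaking the bounds.
\emph{EURASIP Journal on Advances in Signal Processing}, 2018:15.

\bibitem[Tan(2004)]{tan}
Tan, Z. (2004). On a likelihood approach for Monte Carlo integration.
\emph{Journal of the American Statistical Association}, 99(468):1027--1036.

\bibitem[Veach(1997)]{veach}
Veach, E. (1997). \emph{Robust Monte Carlo Methods for Light Transport
Simulation}. PhD thesis, Stanford University.

\bibitem[Veach and Guibas(1995)]{vg}
Veach, E. and Guibas, L.~J. (1995). Optimally combining sampling techniques
for Monte Carlo rendering. In \emph{Proceedings of SIGGRAPH '95}, pages
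419--428.

\end{thebibliography}

\section{Proofs}\label{sec:proofs}

Several proofs use the following representation. Let $\omega$ be a partition of
unity and let $\gamma\in(0,\infty)^J$. Draw an index $Z$ with
$\Pr(Z=j)\propto\gamma_j$, draw $X\sim q_Z$, and set $Y=Y_Z(X)/\gamma_Z$. Since
$\Pr(Z=j\mid X)=\gamma_jq_j(X)/q_\gamma(X)$, we have
\begin{equation}\label{eq:rb}
\e(Y\mid X)=\sum_j\frac{\omega_j(X)g(X)}{q_\gamma(X)}=w(X),
\quad\text{where } w=g/q_\gamma.
\end{equation}
This identity implies the optimality of the balance heuristic for randomly
chosen components \citep[Theorem 9.4]{veach}. Because $V_*<\infty$, it also
shows that $w(X)$ is square integrable.

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{pf:fixed}

We may assume that $V<\infty$. Use~\eqref{eq:rb} with $\gamma=\alpha$, and
write $w$ for $w(X)$. The map $N(T)=\e(\var(T\mid Z))^{1/2}$ is a seminorm on
square integrable random variables, and $N(T)^2\le\var(T)$. We have
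\[
N(Y)^2=V,\qquad N(w)^2=B(\alpha),\qquad \var(Y)=V+D.
\]
By~\eqref{eq:rb}, $w$ and $Y-w$ are uncorrelated. Their difference $2w-Y$
therefore has the same variance as their sum $Y$. Now
\[
2N(w)\le N(Y)+N(2w-Y)\le\sqrt V+\sqrt{V+D},
\]
which is the first inequality. For the second, use $(x+y)^2\le2x^2+2y^2$ to
get the bound $V+D/2$, and note that $\sum_j\mu_j^2\le\mu^2$ because the
$\mu_j$ are nonnegative. $\Box$

\subsection{Proof of Theorem~\ref{thm:mixture}}\label{pf:mixture}

Take $\omega$ with $s(\omega)<\infty$ and numbers $t_j>s_j$ with sum $t$. Let
$\alpha_j=(\mu_j+t_j)/(\mu+t)$. By~\eqref{eq:rb} with $\gamma=\alpha$ and
Jensen's inequality,
\[
\sigma^2_\alpha+\mu^2\le\e(Y^2)=\sum_j\frac{\mu_j^2+s_j^2}{\alpha_j}
\le\sum_j\frac{(\mu_j+t_j)^2}{\alpha_j}=(\mu+t)^2.
\]
Thus $\sigma^2_{\alpha_*}\le t^2+2\mu t$, and $t$ can be taken arbitrarily close
to $\sqrt{V_*}$. $\Box$

\subsection{Proof of Theorems~\ref{thm:rule} and~\ref{thm:convex}}\label{pf:rule}

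The functions $y_+^2/z$ and $y^2/z$ are jointly convex for $z>0$, being
perspectives of convex functions, and $y_+$ is convex. Each term
of~\eqref{eq:F} integrates or sums one of these, evaluated at affine functions
of $(\gamma,\beta)$. Hence $F_\theta$ is jointly convex.

Fix $\theta\in(0,1)$ and write $\ell=1-\theta$. Define the jointly convex
function
\[
\psi(y,\nu)=\Bigl(y-\frac{\ell+\nu}2\Bigr)_+^2+\ell(\nu-y)_+.
\]
For $y\ge0$ and all real $\nu$,
\begin{equation}\label{eq:major}
(y-\ell)(y-\nu)\le\psi(y,\nu).
\end{equation}
Indeed, if both factors are positive, then their product is at most the square
of their average. If both are negative, then the product is at most
$\ell(\nu-y)$. Otherwise the product is not positive.

Given $\gamma$ and $\beta$, put $\nu_j=\beta_j/\gamma_j$ and
$\bar\nu=q_\beta/q_\gamma$, and let $G$, $W$ and $w$ be as in~\eqref{eq:GW}. Then
\begin{equation}\label{eq:Fpsi}
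F_\theta(\gamma,\beta)=\int\psi(w,\bar\nu)q_\gamma\rd\bsx
+\frac14\sum_j\gamma_j(1-\nu_j)^2.
\end{equation}

We first show that $B(\gamma/G)\le Q_\theta(\gamma,\beta)$. Let
$c_j=(\nu_j+1-2\theta)/2$, so that
$c_j^2-\ell\nu_j=(1-\nu_j)^2/4-\theta(1-\theta)$. Using
$\int wq_\gamma\rd\bsx=\mu$ and
$\int\bar\nu q_\gamma\rd\bsx=\sum_j\gamma_j\nu_j$, we find
\begin{align*}
W&\le\sum_j\gamma_j\e_j\bigl((w-c_j)^2\bigr)\\
&=\int w(w-\bar\nu)q_\gamma\rd\bsx-(1-2\theta)\mu+\sum_j\gamma_jc_j^2\\
&=\int(w-\ell)(w-\bar\nu)q_\gamma\rd\bsx+\theta\mu
+\sum_j\gamma_j(c_j^2-\ell\nu_j)\\
&\le F_\theta(\gamma,\beta)+\theta\mu-\theta(1-\theta)G,
\end{align*}
where the last step uses~\eqref{eq:major} and~\eqref{eq:Fpsi}. Consequently
\begin{equation}\label{eq:BleQ}
B(\gamma/G)=GW\le\frac{\bigl(W+\theta(1-\theta)G\bigr)^2}{4\theta(1-\theta)}
\le Q_\theta(\gamma,\beta).
\end{equation}

To show that $F_\theta$ can be made small, we treat one component at a time.

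\begin{lemma}\label{lem:scalar}
Let $T\ge0$ be a random variable with mean $m$ and standard deviation at most
$\tau$, where $\max(m,2\tau)=1$. Then there is a real $\nu$ with
\begin{equation}\label{eq:scalar}
\e\bigl(\psi(T,\nu)\bigr)+\frac{(1-\nu)^2}4\le\tau+\frac{m\theta^2}4.
\end{equation}
\end{lemma}
\begin{proof}
Let $\xi=T-m$. We always have $\tau\le1/2$, with equality if $m<1$.

Suppose first that $m\ge\ell$, and take $\nu=m$. We have
$\e((-\xi)_+)=\e(|\xi|)/2\le\tau/2$, so the left side of~\eqref{eq:scalar} is at
most
\[
\tau^2+\frac{(m-\ell)^2}4+\frac{\ell\tau}2+\frac{(1-m)^2}4
\le\tau-\frac{\theta\tau}2+\frac{\theta^2}4.
\]
Here we used $\tau^2\le\tau/2$ and $(m-\ell)^2+(1-m)^2\le\theta^2$. This
suffices if $m=1$. If $m<1$, then $\tau=1/2$ and the bound is at most $\tau$.

Next suppose that $m\le\ell/2$, and take $\nu=0$. Since $T\ge0$, we have
$\psi(T,0)=(T-\ell/2)_+^2\le\xi^2$. The left side of~\eqref{eq:scalar} is at
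most $1/4+1/4=\tau$.

Finally suppose that $\ell/2<m<\ell$. Put $d=\ell-m$ and take $\nu=m-d$. From
$\ell|\xi|\le\xi^2+\ell^2/4$ we get
\[
\psi(T,\nu)=\xi_+^2+\ell(-\xi-d)_+\le\xi^2+\ell(\ell/4-d)_+.
\]
The left side of~\eqref{eq:scalar} is then at most
\[
\frac14+\ell(\ell/4-d)_++(d+\theta/2)^2.
\]
This is convex in $d\in[0,\ell/2]$. It equals $(1+\ell^2+\theta^2)/4\le1/2$ at
$d=0$, and it equals $1/2$ at $d=\ell/2$. So it is at most $1/2=\tau$.
\end{proof}

Now take $\omega$ and $t_j$ as in Theorem~\ref{thm:rule}, and let
$\gamma_j=\max(\mu_j,2t_j)$. If $\gamma_j=0$, then $\omega_jg=0$ almost
everywhere and we delete component $j$. Apply Lemma~\ref{lem:scalar} to
$T=Y_j/\gamma_j$ under $q_j$, with $m=\mu_j/\gamma_j$ and $\tau=t_j/\gamma_j$.
Call the resulting number $\nu_j$, and set $\beta_j=\gamma_j\nu_j$.

In the representation~\eqref{eq:rb}, the pair $(w(X),\bar\nu(X))$ is the
conditional mean of $(Y,\nu_Z)$ given $X$. Applying Jensen's inequality to
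$\psi$ in~\eqref{eq:Fpsi} gives
\[
F_\theta(\gamma,\beta)
\le\sum_j\gamma_j\Bigl[\e_j\bigl(\psi(Y_j/\gamma_j,\nu_j)\bigr)
+\frac{(1-\nu_j)^2}4\Bigr]\le t+\frac{\mu\theta^2}4.
\]
The vector $\gamma$ does not depend on $\theta$. By~\eqref{eq:BleQ}, for every
$\theta\in(0,1)$ there is thus a $\beta$ with
\begin{equation}\label{eq:alltheta}
B(\gamma/G)\le Q_\theta(\gamma,\beta)
\le\frac{\bigl(t+\theta\mu(1+\theta/4)\bigr)^2}{4\theta(1-\theta)}.
\end{equation}
If $t=0$, let $\theta\to0$ to get $B(\gamma/G)=0$. Otherwise choose
\[
\mu'=\mu\Bigl(1+\frac t{4\mu+8t}\Bigr)
\quad\text{and}\quad\theta=\frac t{\mu'+2t}.
\]
Then $\theta\le t/(\mu+2t)$, so $\mu(1+\theta/4)\le\mu'$. The right side
of~\eqref{eq:alltheta} is at most
\[
\frac{(t+\theta\mu')^2}{4\theta(1-\theta)}=t(t+\mu')=\Phi(t).
\]
This proves the upper bound in Theorem~\ref{thm:rule}. Taking every $t_j>s_j$
makes all of the $\gamma_j$ positive, and letting $t$ approach $\sqrt{V_*}$
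completes the proof of Theorem~\ref{thm:convex}. $\Box$

\subsection{Proof of the lower bound in Theorem~\ref{thm:rule}}\label{pf:gadget}

We describe a family of problems that will also serve for
Theorem~\ref{thm:hard}. Fix $s>0$ and $0<\epsilon<1/2$, and let
\[
\rho=\frac1{2+2s}\quad\text{and}\quad\phi(x)=\frac{\rho x}{1+\rho x}.
\]
The function $\phi$ is increasing and concave on $[0,\infty)$, with $\phi(0)=0$.
We write $\one_x$ for the unit mass at $x$ and $\ave$ for an equally weighted
average.

The sample space is the disjoint union of a finite set $\Omega$, a finite set
$\cu$ of spikes, and one more point $o$. The proposal $q_0$ is uniform on
$\Omega$. For each $u\in\cu$ and each $a$ in a finite set $\ca$, we are given a
distribution $r_{u,a}$ on $\Omega$. The other proposals and the integrand are
\begin{equation}\label{eq:gadget}
q_{u,a}=\rho\,r_{u,a}+\epsilon^2\one_u+(1-\rho-\epsilon^2)\one_o,
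\qquad g=q_0+\frac{s\epsilon}{|\cu|}\sum_{u\in\cu}\one_u.
\end{equation}
Thus $\mu=1+s\epsilon$. Each spike can be reached by several proposals, and
each of those overlaps $q_0$ in its own way.

For a valid allocation with $\alpha_0>0$, put $\gamma=\alpha/\alpha_0$ and write
$\gamma_{u,a}=y_uP_u(a)/|\cu|$, where $P_u$ is a distribution on $\ca$. Validity
forces $y_u>0$. Define a number $h$ and a function $H$ on $\Omega$ by
\[
\frac1h=\ave_u\frac1{y_u}\quad\text{and}\quad
H=\sum_{u,a}\gamma_{u,a}\frac{r_{u,a}}{q_0}.
\]
In the notation of~\eqref{eq:GW}, $G-1=\ave_uy_u=\e_0(H)$. On $\Omega$ we have
$w=1/(1+\rho H)=1-\phi(H)$, while $w(u)=s/(\epsilon y_u)$ and $w(o)=0$. Let
$M_{u,a}$ be the mean of $w^2$ under $r_{u,a}$. Then
$\e_{u,a}(w^2)=\rho M_{u,a}+s^2/y_u^2$. Because $\rho Hw^2=w-w^2$ on $\Omega$,
\begin{equation}\label{eq:sums}
\sum_{u,a}\gamma_{u,a}\rho M_{u,a}=\e_0(w-w^2)
\quad\text{and}\quad
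\sum_{u,a}\gamma_{u,a}\frac{s^2}{y_u^2}=\frac{s^2}h.
\end{equation}

\begin{lemma}\label{lem:gadget}
If $\e_0(\phi(H))\ge(1-2\epsilon)\phi(h)$, then
$B(\alpha)\ge(1-2\epsilon)^2(s^2+s)$.
\end{lemma}
\begin{proof}
We have $0\le\e_{u,a}(w)\le\rho M_{u,a}^{1/2}+\epsilon s/y_u$. By
Cauchy--Schwarz, the square of this mean is at most
$(\rho+\epsilon)(\rho M_{u,a}+\epsilon s^2/y_u^2)$. Since $\rho$ and $\epsilon$
are below $1/2$, it follows that
\[
\var_{u,a}(w)\ge(1-2\epsilon)\bigl[(1-\rho)\rho M_{u,a}+s^2/y_u^2\bigr].
\]
Define $y>0$ by $\phi(y)=\e_0(\phi(H))=1-\e_0(w)$. Then
\[
\var_0(w)+\e_0(w-w^2)=\phi(y)(1-\phi(y)).
\]
Summing over the components and using~\eqref{eq:sums} gives
\[
W\ge(1-2\epsilon)\bigl[(1-\rho)\phi(y)(1-\phi(y))+s^2/h\bigr].
\]
Let $z=\max(y,h)$. Jensen's inequality shows that both $y$ and $h$ are at most
$\e_0(H)$, so $G\ge1+z$. Also $1/h\ge1/z$ and $1-\phi(y)\ge1-\phi(z)$, and the
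hypothesis gives $\phi(y)\ge(1-2\epsilon)\phi(z)$. Therefore
$B(\alpha)=GW\ge(1-2\epsilon)^2\Lambda$, where
\begin{align*}
\Lambda&=(1+z)\Bigl[(1-\rho)\phi(z)(1-\phi(z))+\frac{s^2}z\Bigr]\\
&=\frac{z(1+z)(1+2s)}{(2+2s+z)^2}+s^2+\frac{s^2}z.
\end{align*}
Using $4(1+z)(1+2s)=(2+2s+z)^2-(z-2s)^2$, we obtain
\[
\Lambda=s^2+s+\frac{(z-2s)^2}{4z}\Bigl(1-\frac{z^2}{(2+2s+z)^2}\Bigr)
\ge s^2+s.\qedhere
\]
\end{proof}

For Theorem~\ref{thm:rule}, take $s=\sqrt b$ and let $\Omega$, $\cu$ and $\ca$
each have one element, so that $J=2$. Giving $\Omega$ to $q_0$ and the spike to
the other proposal shows that $V_*\le s^2\le b\mu^2$. Here $H=h$, so
Lemma~\ref{lem:gadget} applies to every valid allocation with $\alpha_0>0$. Its
conclusion extends to $\alpha_0=0$ by continuity, because the other proposal is
positive at all three points. Hence
\[
B_*/\mu^2\ge(1-2\epsilon)^2(b+\sqrt b)/(1+s\epsilon)^2,
\]
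which exceeds $b+\sqrt b-\eta$ for small $\epsilon$. $\Box$

\subsection{Proof of Theorem~\ref{thm:hard}}\label{pf:hard}

An instance of Label Cover is a bipartite graph on $\cu\cup\cv$, regular on each
side, with a map $\pi_e:\ca\to\cc$ for every edge $e$. Labels $a(u)\in\ca$ and
$c(v)\in\cc$ satisfy the edge $e=(u,v)$ if $\pi_e(a(u))=c(v)$. We use the
following consequence of the theorems of \citet{almss} and \citet{raz}; for the
regular form see \citet{feige}. \emph{For every $\delta>0$ there are finite sets
$\ca$ and $\cc$ for which it is NP-hard to distinguish instances where some
labeling satisfies all edges from instances where no labeling satisfies more
than a fraction $\delta$ of them.}

Choose a rational $s>0$ with $s^2<b$ and $s^2+s>b+\sqrt b-\eta$. Then choose
$\epsilon<1/2$, the reciprocal of an integer, so small that
\begin{equation}\label{eq:eps}
(1+\epsilon)(s^2+\epsilon)\le b\quad\text{and}\quad
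\frac{(1-2\epsilon)^2(s^2+s)}{(1+s\epsilon)^2}\ge b+\sqrt b-\eta.
\end{equation}
Let $R=\epsilon^{-2}$ and $\delta=\epsilon^5/(2R)$. Given an instance of Label
Cover for this $\delta$, we form the problem~\eqref{eq:gadget} with
\[
\Omega=\cv\times\{1,\dots,R\}^{\cc}.
\]
To sample $(v,\zeta)$ from $r_{u,a}$, pick a uniformly random edge $e=(u,v)$ at
$u$, and pick $\zeta$ uniformly subject to $\zeta_{\pi_e(a)}=1$. This use of a
product set is borrowed from the partition systems of \citet{feige}. Since $R$,
$\ca$ and $\cc$ are fixed, the construction takes polynomial time.

Write $P_e(c)=P_u(\pi_e^{-1}(c))$ for $e=(u,v)$. Regularity of the graph gives
\begin{equation}\label{eq:H}
H(v,\zeta)=R\sum_{c\in\cc}\lambda_v(c)1\{\zeta_c=1\},
\quad\text{where}\quad
\lambda_v(c)=\ave_{e=(u,v)}y_uP_e(c),
\end{equation}
the average being over the edges at $v$.

Suppose first that a labeling satisfies every edge. Take all $y_u=1/\epsilon$ and
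let $P_u$ be the unit mass at $a(u)$. Then $H(v,\zeta)=0$ unless
$\zeta_{c(v)}=1$, so $\e_0(1-w)\le1/R$. Bounding the variances by second moments
and using~\eqref{eq:sums},
\[
W\le\e_0\bigl((1-w)^2\bigr)+\e_0(w-w^2)+s^2\epsilon
=\e_0(1-w)+s^2\epsilon\le\epsilon^2+s^2\epsilon.
\]
Since $G=1+1/\epsilon$, we get $B_*\le(1+\epsilon)(s^2+\epsilon)\le b\mu^2$.

Now suppose that no labeling satisfies more than a fraction $\delta$ of the
edges, and let $\alpha$ be any valid allocation. Only $q_0$ reaches the points
$(v,\zeta)$ with no $\zeta_c$ equal to $1$, so $\alpha_0>0$. We will verify the
hypothesis of Lemma~\ref{lem:gadget}. Put
\[
\kappa_v=\max_{c\in\cc}\ \ave_{e=(u,v)}P_e(c).
\]
If we draw each $a(u)$ from $P_u$ and let $c(v)$ attain this maximum, then the
expected fraction of satisfied edges is $\ave_v\kappa_v$. Hence
$\ave_v\kappa_v\le\delta$.

The $y_u$ may be very unequal, so we truncate them. Let
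$y_u'=\min(y_u,h/\epsilon)$, and define $\lambda'_v$ and $H'\le H$ by using
$y_u'$ in~\eqref{eq:H}. Under $q_0$ the coordinates of $\zeta$ are independent
and uniform given $v$. Therefore
\begin{gather*}
m_v\equiv\e_0(H'\mid v)=\sum_c\lambda'_v(c)=\ave_{e=(u,v)}y_u'\le h/\epsilon,
\quad\text{and}\\
\var_0(H'\mid v)=(R-1)\sum_c\lambda'_v(c)^2\le Rm_v\kappa_vh/\epsilon.
\end{gather*}
By Jensen's inequality and regularity,
\begin{equation}\label{eq:harm}
\ave_v\frac1{m_v}\le\ave_u\frac1{y_u'}\le\frac{1+\epsilon}h.
\end{equation}
Because $\phi(x)=\rho/(\rho+1/x)$ is a convex decreasing function of $1/x$,
\eqref{eq:harm} implies that $\ave_v\phi(m_v)\ge\phi(h)/(1+\epsilon)$. Because
$\phi$ is increasing and concave with $\phi(0)=0$, we also have
$\phi(m_v)\le\phi(h)/\epsilon$ and
\[
\phi(x)\ge\phi(m_v)\bigl(1-|x-m_v|/m_v\bigr)\quad\text{for all } x\ge0.
\]
Combining these bounds, and then using Cauchy--Schwarz with~\eqref{eq:harm},
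\begin{align*}
\e_0(\phi(H))\ge\e_0(\phi(H'))
&\ge\ave_v\phi(m_v)
-\frac{\phi(h)}\epsilon\ave_v\sqrt{\frac{Rh\kappa_v}{\epsilon m_v}}\\
&\ge\phi(h)\biggl(\frac1{1+\epsilon}
-\frac1\epsilon\sqrt{\frac{2R\delta}\epsilon}\biggr)
\ge(1-2\epsilon)\phi(h).
\end{align*}
Lemma~\ref{lem:gadget} and~\eqref{eq:eps} now give
$B(\alpha)\ge(b+\sqrt b-\eta)\mu^2$ for every valid $\alpha$. $\Box$

\subsection{Proof of Theorem~\ref{thm:nofactor}}\label{pf:nofactor}

We reduce from 3SAT. The sample space has a point $i$ for each variable, a point
$L$ for each literal, a point $C$ for each clause, and one more point $o$. For a
small $\tau>0$, let $g(i)=1$, $g(L)=g(C)=\tau$ and $g(o)=0$. For each literal $L$
of variable $i$, and each clause $C$ containing $L$, the proposals are
\[
q_L=\frac{\one_i+\tau\one_L}{1+\tau},\qquad q_L'=\one_L,\qquad
q_{C,L}=\frac{\one_C+\one_L+\one_o}3.
\]
We write $\alpha_L$ and $\alpha_{C,L}$ for the weights on $q_L$ and $q_{C,L}$,
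and $w=g/q_\alpha$.

Given a satisfying assignment, select $q_L$ for every false literal, $q_L'$ for
every true literal, and one $q_{C,L}$ with $L$ true for every clause. Give the
selected proposals equal weights, which are at least $1/J$. This allocation is
valid. No other selected proposal meets the support of a selected $q_L$, so $w$
is constant on that support. The $q_L'$ also contribute no variance. On the
support of a selected $q_{C,L}$ we have $0\le w\le3J\tau$. Thus
$B_*\le9J^2\tau^2$.

Now let the formula be unsatisfiable and let $\alpha$ be valid. For each
variable, declare false the literal with the larger $\alpha_L$, breaking ties
arbitrarily. That weight is positive by validity. Some clause $C$ has only false
literals. Choose $L\in C$ to maximize $a=\alpha_{C,L}$, which is also positive.
We use the bound
\[
\var_q(w)\ge q(x)q(x')\bigl(w(x)-w(x')\bigr)^2,
\]
which holds for any distribution $q$ and points $x\ne x'$.

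We have $w(C)\ge\tau/a$ and $w(o)=0$, so $q_{C,L}$ contributes at least
$\tau^2/(9a)$ to $B(\alpha)$. If $a\le12\tau$, this is at least $\tau/108$. If
$a>12\tau$, then $w(L)\le3\tau/a<1/4$, while the variable $i$ of $L$ has
$w(i)\ge(1+\tau)/(2\alpha_L)$. In that case
$w(i)-w(L)\ge(1+\tau)/(4\alpha_L)$, and $q_L$ contributes at least
\[
\alpha_L\frac\tau{(1+\tau)^2}\Bigl(\frac{1+\tau}{4\alpha_L}\Bigr)^2
\ge\frac\tau{16}.
\]
Hence $B_*\ge\tau/108$.

The bounds in the two cases differ by a factor of $1/(972J^2\tau)$. This exceeds
$2^{J^k}$ when $\tau=2^{-J^k}/(1000J^2)$, a rational number with polynomially many
bits. $\Box$

\end{document}
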